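\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[Nonnegative solutions of the $Z$-tensor equation]{The solution set and the maximal nonnegative solution of the $Z$-tensor equation with a nonnegative right side vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 15A69; Secondary 65H10, 15B48, 68Q17}

\keywords{$Z$-tensor; Singular $M$-tensor; Maximal nonnegative solution; coNP-completeness; Iterative methods; Linear convergence.}

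\begin{abstract}
A tensor equation with a nonsingular $M$-tensor and a nonnegative right side always has a maximal nonnegative solution. We keep the right side nonnegative and allow an arbitrary $Z$-tensor. We show that the nonnegative solutions form finitely many curved orthants glued along faces. For each order $m\ge3$, the spaces that occur are, up to homeomorphism, exactly the finite disjoint unions of cones over finite simplicial complexes. We then give a necessary and sufficient condition for a maximal nonnegative solution to exist. For diagonally dominant $Z$-tensors of fixed order $m\ge 3$, deciding its existence is coNP-complete, and it is already so for Laplacians of connected $3$-uniform hypergraphs. For singular $M$-tensors of order $m\ge3$, the maximal solution cannot be found in polynomial time even when it is known to exist, unless $\mathrm{NP}=\mathrm{RP}$. Finally, we study splitting iterations whose nonnegative part has a positive diagonal. From every nonnegative initial vector, such an iteration either converges R-linearly to a solution or tends to infinity. The outcome and the zero pattern of the limit are determined in advance by tests on principal subtensors.
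\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

This paper is about the nonnegative solutions of
\begin{equation}\label{Teq}
\A x^{m-1}=b,
\end{equation}
where $\A=(a_{i_1\ldots i_m})$ is a real tensor of order $m\ge2$ and dimension $n$, $b\in\R^n$, and
$$
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.
$$
We put $d=m-1$ and $[n]=\{1,\ldots,n\}$. Inequalities between vectors and the powers $x^{[r]}$ are taken elementwise. The support $\supp x$ is the set of indices of the nonzero elements of $x$. For $S\subseteq[n]$, $x_S$ is a subvector and $\A_S$ is a principal subtensor. We write $\I$ for the identity tensor, $e$ for the vector of ones and $e_i$ for the $i$th unit vector.

The set of nonnegative solutions of \eqref{Teq} is denoted by $\X$. From now on, a solution always means an element of $\X$. The \emph{maximal} and \emph{minimal} solutions are the greatest and least elements of $\X$, when these exist.

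The spectral radius $\rho(\B)$ of a tensor $\B$ is the largest modulus of a number $\lambda$ such that $\B x^d=\lambda x^{[d]}$ for some $x\ne0$.

\begin{definition}[see \cite{DQW13}]
A tensor of the form $\A=s\I-\B$ with $\B\ge0$ is a $Z$-tensor. It is a nonsingular $M$-tensor if $s>\rho(\B)$, and a singular $M$-tensor if $s=\rho(\B)$. The empty tensor counts as a nonsingular $M$-tensor.
\end{definition}

For a nonsingular $M$-tensor, equation \eqref{Teq} has a unique positive solution when $b>0$ \cite{DW16}. When $b\ge0$, it has a minimal solution \cite{LQX17} and a maximal solution \cite{LGW20}. Guo \cite{G22} obtained both extremal solutions as limits of monotone splitting iterations, and proved linear convergence under additional assumptions. His treatment of the minimal solution covers every solvable equation with a $Z$-tensor and $b\ge0$. For the maximal solution this is not possible: in \cite[Remark 2]{G22} he gives a $Z$-tensor for which $\X$ is an unbounded curve.

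For a $Z$-matrix, unboundedness is the only obstruction. A nonempty $\X$ is then a translate of a simplicial cone, by the theorems of Frobenius--Victory and Carlson; see \cite{S86}. For tensors there is a second obstruction.

\begin{example}\label{ex1}
The system
$$
x_1^2=1,\qquad x_2^2-x_1x_2=0,\qquad x_3^2-x_1x_3=0,\qquad -x_1x_4-x_2x_3=0
$$
has the form \eqref{Teq} with a $Z$-tensor and $b=e_1$. Its solutions are $e_1$, $e_1+e_2$ and $e_1+e_3$. Thus $\X$ is finite, but there is no maximal solution.
\end{example}

We therefore ask three questions about an arbitrary $Z$-tensor and $b\ge0$. What does $\X$ look like? When is there a maximal solution, and can it be found? Which solution does a splitting iteration compute? The answers also apply to the tensor complementarity problem with these data, whose solution set is $\X$ \cite{LQX17}. With $b=0$ and $\A=\lambda\I-\B$, they describe the nonnegative eigenvectors of a nonnegative tensor $\B$ for any real eigenvalue $\lambda$.

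The closest earlier results concern \emph{positive} eigenvectors. Hu and Qi \cite{HQ16} characterized the nonnegative tensors that have one. The spectral theorem of Akian and Gaubert \cite{AG03} shows that such eigenvectors are determined by their values on certain critical classes. Our description of the solutions with one fixed support is the inhomogeneous counterpart of these two results, and we include its short proof. On the side of iterations, bounded orbits of continuous order-preserving subhomogeneous maps of the nonnegative orthant approach periodic orbits \cite{AGLN06}. Lins \cite{L23} gave conditions for convergence to a positive fixed point and proved that, for tensor eigenvalue maps, the rate is then R-linear. What we add concerns solutions with different supports: how they fit together, when one of them dominates the others, and which support an iteration selects.

In Section \ref{sec2} we describe $\X$ and determine its possible topological types. In Section \ref{sec3} we characterize the existence of the maximal solution, and study the complexity of deciding its existence and of finding it. Section \ref{sec4} treats splitting iterations with arbitrary nonnegative initial vectors, and Section \ref{sec5} concludes the paper.

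\section{The set of nonnegative solutions}
\label{sec2}

Throughout, $\A$ is a $Z$-tensor and $b\ge0$. In the general arguments we divide \eqref{Teq} by a positive number so that $\A=\I-\B$ with $\B\ge0$. The equation becomes
$$
x^{[d]}=f(x),\qquad f(x)=\B x^d+b.
$$
The map $f$ is order preserving on $\R^n_+$. We call $u\ge0$ a \emph{subsolution} if $u^{[d]}\le f(u)$. Since $b\ge0$, the vector $\lambda u$ is then a subsolution for $0\le\lambda\le1$.

An index $i$ with $b_i>0$ is a \emph{source}. A \emph{term} of row $i$ is a set $\{i_2,\ldots,i_m\}$ such that $a_{ii_2\ldots i_m}$ is a nonzero off-diagonal element. A set $S\subseteq[n]$ is \emph{closed} if it contains all sources and all indices that have a term contained in $S$. Equivalently, $b$ and $\A x^d$ are supported in $S$ whenever $x\ge0$ is. The smallest closed set containing $S$ is denoted by $\cl(S)$. It is obtained by adding the required indices one at a time.

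The digraph $G(S)$ has vertex set $S$, and has an arc $i\to j$ when row $i$ has a term $E$ with $j\in E\subseteq S$. Note that the whole term must lie in $S$. Paths of length zero are allowed.

We use the following known facts.
\begin{itemize}
\item[(P1)] For $\B\ge0$, $\rho(\B)$ is an eigenvalue with a nonnegative eigenvector. If $\B x^d\ge\lambda x^{[d]}$ for a nonzero $x\ge0$, then $\rho(\B)\ge\lambda$. If $\B x^d\le\lambda x^{[d]}$ for some $x>0$, then $\rho(\B)\le\lambda$ \cite{YY10}. In particular, $\rho(\B_S)\le\rho(\B)$.
\item[(P2)] A $Z$-tensor $\A$ is a nonsingular $M$-tensor exactly when there is an $x>0$ with $\A x^d>0$ \cite{DQW13}.
\item[(P3)] If $G(C)$ is strongly connected, then $\B_C$ has a positive eigenvector for $\rho(\B_C)$ \cite{FGH13}. We fix one and call it $v^C$.
\end{itemize}

\begin{definition}\label{defadm}
A \emph{free class} of $S$ is a strongly connected component of $G(S)$ that contains no source and that no arc leaves. Let $\C(S)$ be the set of free classes, let $K(S)$ be their union, and let $N(S)=S\setminus K(S)$. The set $S$ is \emph{admissible} if
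\begin{enumerate}
\item $S$ is closed,
\item $\A_C$ is a singular $M$-tensor for each $C\in\C(S)$, and
\item $\A_{N(S)}$ is a nonsingular $M$-tensor.
\end{enumerate}
\end{definition}

Every vertex of $G(S)$ has a path to a source or to $K(S)$. If $C\in\C(S)$, then a term of a row in $C$ that lies in $S$ also lies in $C$. Hence $G(C)$ is strongly connected, and
\begin{equation}\label{eqfree}
f(x)_C=\B_Cx_C^d\quad\text{whenever }\supp x\subseteq S.
\end{equation}

We need four lemmas. The first two are maximum principles.

\begin{lem}\label{lemcomp}
Let $K\subseteq S$, and suppose that every vertex of $G(S)$ has a path to a source or to $K$. Let $x,y\ge0$ satisfy $\supp x\subseteq S\subseteq\supp y$, $x_K\le y_K$, and
$$
x_i^d\le f_i(x),\qquad y_i^d\ge f_i(y)\qquad(i\in S\setminus K).
$$
Then $x\le y$.
\end{lem}

\begin{proof}
Suppose that $\lambda=\max_{i\in S}x_i/y_i>1$, and let $J\subseteq S\setminus K$ be the set where the maximum is attained. For $i\in J$,
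$$
\lambda^dy_i^d=x_i^d\le(\B x^d)_i+b_i\le\lambda^d(\B y^d)_i+b_i\le\lambda^dy_i^d-(\lambda^d-1)b_i.
$$
Thus $b_i=0$ and equality holds throughout. It follows that each term of row $i$ contained in $S$ is contained in $J$. So no arc leaves $J$, although $J$ contains no source and does not meet $K$. This is a contradiction.
\end{proof}

\begin{lem}\label{lemsing}
Let $G(C)$ be strongly connected and let $\rho(\B_C)=1$. If $y\in\X$ and $y_C>0$, then $y_C$ is a multiple of $v^C$, and $C$ is a free class of $\supp y$.
\end{lem}

\begin{proof}
Let $t=\min_{i\in C}y_i/v^C_i$. If the minimum is attained at $i$, then
$$
(tv_i^C)^d=f_i(y)\ge(\B_Cy_C^d)_i\ge t^d\big(\B_C(v^C)^d\big)_i=(tv_i^C)^d.
$$
Both inequalities are equalities. The second shows that the minimum is also attained at every successor of $i$ in $G(C)$, and hence on all of $C$. The first then shows that $b_C=0$ and that no arc of $G(\supp y)$ leaves $C$.
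\end{proof}

\begin{lem}\label{lemsub}
Let $K$ and $S$ be as in Lemma \ref{lemcomp}, and let $\xi\in\R^K$ be positive. There is a vector $u\ge0$ with support $S$ such that $u_K=\xi$ and $u_i^d\le f_i(u)$ for $i\in S\setminus K$.
\end{lem}

\begin{proof}
Add a vertex $*$ to $G(S)$, with an arc from each source in $S$ to $*$. Let $\ell_i$ be the distance from $i$ to $K\cup\{*\}$, and put $\alpha_i=1-m^{-\ell_i}$. Set $u_K=\xi$, $u_i=\epsilon^{\alpha_i}$ on $S\setminus K$, and $u_i=0$ elsewhere.

Let $i\in S\setminus K$. If $i$ is a source, then $u_i^d\le b_i$ for small $\epsilon>0$. Otherwise row $i$ has a term in $S$ that contains an index $j$ with $\ell_j=\ell_i-1$. The corresponding monomial of $f_i(u)$ is a positive constant times $\epsilon^\beta$, where
$$
\beta\le\alpha_j+d-1=d-m\cdot m^{-\ell_i}<d\alpha_i.
$$
This monomial exceeds $u_i^d$ for small $\epsilon$.
\end{proof}

The next lemma allows the prescribed values to vanish. Its continuity argument is a familiar one for order-preserving maps on cones; compare \cite{BNS03}.

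\begin{lem}\label{lemext}
Let $K\subseteq S$ and $N=S\setminus K$, and let $\A_N$ be a nonsingular $M$-tensor. For $\xi\in\R_+^K$, the set
$$
\Omega(\xi)=\{u\ge0\ |\ \supp u\subseteq S,\ u_K=\xi,\ u_i^d\le f_i(u)\text{ for }i\in N\}
$$
has a greatest element $\Phi(\xi)$, which satisfies the rows of \eqref{Teq} indexed by $N$. The map $\Phi$ is continuous and order preserving on $\R_+^K$, and $\Phi(\lambda\xi)\ge\lambda\Phi(\xi)$ for $0\le\lambda\le1$.
\end{lem}

\begin{proof}
We may assume $N\ne\emptyset$. The vector $\xi$, extended by zeros, belongs to $\Omega(\xi)$. By (P2), $\B_Nw^d\le\theta w^{[d]}$ for some $w>0$ and $\theta<1$. Let $u\in\Omega(\xi)$, and suppose that $\mu=\max_{i\in N}u_i/w_i\ge1$. At an index attaining the maximum,
$$
\mu^dw_i^d\le\theta\mu^dw_i^d+c\mu^{d-1},
$$
where $c$ does not depend on $u$. Thus $\Omega(\xi)$ is bounded.

Since $f$ is order preserving, the elementwise supremum $\Phi(\xi)$ belongs to $\Omega(\xi)$. If its inequality in some row $i\in N$ were strict, we could increase its $i$th element and stay in $\Omega(\xi)$. So equality holds. The order properties of $\Phi$ follow from those of $f$ and from $b\ge0$.

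Now let $\xi^{(k)}\to\xi$. The sequence $\Phi(\xi^{(k)})$ is bounded. Its limit points lie in $\Omega(\xi)$, so they are at most $\Phi(\xi)$. For each $\lambda\in(0,1)$ we have $\xi^{(k)}\ge\lambda\xi$ for large $k$, and then $\Phi(\xi^{(k)})\ge\lambda\Phi(\xi)$. Hence $\Phi(\xi^{(k)})\to\Phi(\xi)$.
\end{proof}

We can now describe $\X$. An orthant of dimension zero is understood to be a point, equal to its own interior.

\begin{thm}\label{thmstruct}
Let $\A$ be a $Z$-tensor and $b\ge0$.
\begin{enumerate}
\item[(a)] The supports of the solutions of \eqref{Teq} are exactly the admissible sets.
\item[(b)] For each admissible $S$ there is an order-preserving homeomorphism $\phi_S$ of $\R_+^{\C(S)}$ onto a closed subset of $\X$, such that $\phi_S(t)_C=t_Cv^C$ for $C\in\C(S)$. It maps the interior of the orthant onto the set of solutions with support $S$.
\item[(c)] For each admissible $S$ and each $\F\subseteq\C(S)$ there is an admissible $S_\F\subseteq S$ with $\C(S_\F)=\F$, such that the restriction of $\phi_S$ to the face $\R_+^\F$ is $\phi_{S_\F}$.
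\item[(d)] If $x,y\in\X$ and $S=\supp x$, then $x\le y$ if and only if $S\subseteq\supp y$ and $x_{K(S)}\le y_{K(S)}$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (d) follows from Lemma \ref{lemcomp} with $K=K(S)$.

Let $x\in\X$ have support $S$. Then $f_i(x)=0$ for $i\notin S$, so $S$ is closed. For $C\in\C(S)$, \eqref{eqfree} and (P1) give $\rho(\B_C)=1$. Suppose that $\rho(\B_{N(S)})\ge1$. By (P1) there is a nonzero $z\ge0$, supported in $N(S)$, with $z^{[d]}\le\B z^d$. Lemma \ref{lemcomp} gives $\lambda z\le x$ for every $\lambda>0$, which is impossible. Thus $S$ is admissible.

Conversely, let $S$ be admissible. Apply Lemma \ref{lemext} with $K=K(S)$, and put $\phi_S(t)=\Phi(\xi)$, where $\xi_C=t_Cv^C$. This vector satisfies the rows in $N(S)$ by that lemma, the rows in $K(S)$ by \eqref{eqfree}, and the other rows because $S$ is closed. For $t>0$ its support is $S$, by Lemma \ref{lemsub}. This proves (a).

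The map $\phi_S$ is continuous, and $t$ is a linear function of $\phi_S(t)$. So $\phi_S$ is a homeomorphism onto a closed set. If $x\in\X$ has support $S$, then $x_C=t_Cv^C$ for some $t>0$ by Lemma \ref{lemsing}, and $x=\phi_S(t)$ by (d). This proves (b).

For (c), let $t$ be positive on $\F$ and zero elsewhere. By the order properties in Lemma \ref{lemext}, the set $S_\F=\supp\phi_S(t)$ does not depend on the choice of $t$. It is admissible by (a). Each $C\in\F$ satisfies $C\subseteq S_\F\subseteq S$, and so is a free class of $S_\F$. Conversely, let $C\in\C(S_\F)$. Lemma \ref{lemsing}, applied to $y=\phi_S(e)$, shows that $C\in\C(S)$. Since $\phi_S(t)_C>0$, we have $C\in\F$. By (b), $\phi_S$ and $\phi_{S_\F}$ agree on the interior of $\R_+^\F$. By continuity they agree on all of it.
\end{proof}

The set $\cl(\emptyset)$ in the next corollary is the one produced by the reductions in \cite{LGX20,G22}.

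\begin{cor}\label{corsolv}
Let $\A$ be a $Z$-tensor and $b\ge0$. Then $\X\ne\emptyset$ if and only if $\A_{\cl(\emptyset)}$ is a nonsingular $M$-tensor. In that case the minimal solution is the only solution with support $\cl(\emptyset)$. Moreover, $\X$ is bounded if and only if it is finite, and this holds if and only if no admissible set has a free class.
\end{cor}

\begin{proof}
Let $S=\cl(\emptyset)$. By the way $S$ is built up, each vertex of $G(S)$ has a path to a source, so $S$ has no free class. If $\A_S$ is a nonsingular $M$-tensor, then $S$ is admissible and carries exactly one solution. This solution is minimal by Theorem \ref{thmstruct}(d). Conversely, the support of any $x\in\X$ contains $S$. Lemma \ref{lemcomp} with $K=\emptyset$ then excludes $\rho(\B_S)\ge1$, as in the preceding proof. The last assertion follows from Theorem \ref{thmstruct}(b).
\end{proof}

By the \emph{cone} over a finite simplicial complex $L$ we mean $L\times[0,\infty)$ with $L\times\{0\}$ collapsed to a point. The cone over the empty complex is a point.

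\begin{thm}\label{thmtop}
Let $\A$ be a $Z$-tensor, and let $b\ge0$ have $p$ positive elements. Then $\X$ has at most $2^{n-p}$ connected components. Each component has a least element and is homeomorphic to the cone over a finite simplicial complex. Conversely, for every $m\ge3$, each finite disjoint union of such cones is homeomorphic to $\X$ for some singular $M$-tensor of order $m$ and some $b\ge0$.
\end{thm}

\begin{proof}
For an admissible set $R$ without free classes, let $\X^R$ consist of the solutions whose support $S$ satisfies $S_\emptyset=R$. There are at most $2^{n-p}$ such sets $R$, and the sets $\X^R$ partition $\X$. By Theorem \ref{thmstruct}(c), $(S_\F)_\emptyset=S_\emptyset$. So $\X^R$ is the union of the images of those $\phi_S$ with $S_\emptyset=R$. These images are closed and connected, and they have the same least element $\phi_S(0)$. Hence the sets $\X^R$ are the components of $\X$.

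Let $L\subseteq\X^R$ be the union of the simplices $\{\phi_S(t)\ |\ t\ge0,\ \sum_Ct_C=1\}$ with $S_\emptyset=R$. Their relative interiors are disjoint. By Theorem \ref{thmstruct}(c), each face of one of them is another one, with the same barycentric coordinates. Barycentric subdivision therefore makes $L$ a finite simplicial complex. The map $(\phi_S(t),\lambda)\mapsto\phi_S(\lambda t)$ is a bijection from the cone over $L$ onto $\X^R$. It maps the cone over each of the finitely many simplices homeomorphically onto a closed set. So it is a homeomorphism.

For the converse, the empty union is given by the equation $0\cdot x_1^d=1$. Let $L_0,\ldots,L_q$ be complexes with disjoint vertex sets $V_0,\ldots,V_q$. After barycentric subdivision, a set of vertices of $L_j$ is a face exactly when its elements are pairwise adjacent. We use two unknowns $g,z$ and the groups of unknowns
$$
\{x_v\ |\ v\in V_0\},\qquad \{w_j\}\cup\{x_v\ |\ v\in V_j\}\quad(1\le j\le q).
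$$
Two unknowns $y,y'$ in these groups \emph{conflict} if they lie in different groups, or if they belong to distinct nonadjacent vertices of one complex. The row of each $x_v$ is $0=0$. The rows of $g$, $w_j$ and $z$ are
$$
g^d=1,\qquad w_j^d-gw_j^{d-1}-\sum_{v\in V_j}x_v^d=0,\qquad -zg^{d-1}-\sum y^{d-1}y'=0,
$$
where the last sum has one monomial for each conflicting pair.

The last row says that $z=0$ and that no two conflicting unknowns are both positive. Since $d\ge2$, the row of $w_j$ leaves two possibilities. Either the whole $j$th group vanishes, or $w_j$ is the unique root in $[1,\infty)$, which depends continuously on the $x_v$. So $\X$ splits into $q+1$ disjoint closed sets. The one on which all $w_j$ vanish is a cone over $L_0$, and the one on which $w_j\ge1$ is a cone over $L_j$.

For every $\epsilon>0$, the tensor $\A+\epsilon\I$ passes the test (P2): take $g=x_v=1$, then take the $w_j$ large, and then take $z$ large. Since $\A$ has a zero diagonal element, it is a singular $M$-tensor.
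\end{proof}

\begin{remark}
For $m\ge3$ and $p\ge1$ the bound $2^{n-p}$ is attained by the equations $x_i^d=1$ for $i\le p$ and $x_i^d-x_1x_i^{d-1}=0$ for $i>p$. The assumption $b\ge0$ cannot be dropped from Theorem \ref{thmtop}. The $Z$-tensor equation with rows $-(x_1+x_2+x_3)^2=-1$, $-x_1^2-x_2^2-x_3^2=-2/5$ and $0=0$ has a circle as its solution set.
\end{remark}

\section{Existence of the maximal nonnegative solution}
\label{sec3}

The next theorem is a converse to the existence theorem of \cite{LGW20,G22} in the case $b\ge0$. It says that a maximal solution exists only when the equation reduces to one with a nonsingular $M$-tensor, without loss of any solution.

\begin{thm}\label{thmmax}
Let $\A$ be a $Z$-tensor, let $b\ge0$, and suppose that $\X\ne\emptyset$. Let $U$ be the union of all admissible sets. Then \eqref{Teq} has a maximal solution if and only if $\A_{\cl(U)}$ is a nonsingular $M$-tensor. In that case $\X$ is finite, $U$ is admissible and has no free class, and the maximal solution is the only solution with support $U$.
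\end{thm}

\begin{proof}
A maximal solution must have support $U$. So $U$ is admissible, and in particular closed. Since $\X$ is bounded, Corollary \ref{corsolv} shows that $\X$ is finite and that $U$ has no free class. Hence $\A_{\cl(U)}=\A_{N(U)}$ is a nonsingular $M$-tensor, and $U$ carries only one solution.

Conversely, apply Lemma \ref{lemext} with $S=\cl(U)$ and $K=\emptyset$. The greatest element obtained there is a solution because $S$ is closed. It dominates every solution because all solutions are supported in $S$.
\end{proof}

Unlike the criterion in Corollary \ref{corsolv}, this one refers to a family of sets that may be exponentially large. We show that this difficulty remains when all tests on subtensors are easy.

A $Z$-tensor is \emph{diagonally dominant} if $\A e^d\ge0$. Each $\A_S$ is then diagonally dominant as well, and by (P1) it is a singular or nonsingular $M$-tensor. By \cite[Theorem 1]{AB19}, it is nonsingular if and only if every vertex of $G(S)$ has a path to an index $i$ with $(\A_Se^d)_i>0$. A standard example is the Laplacian of a $3$-uniform hypergraph $H$, which is the symmetric tensor given by
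\begin{equation}\label{eqlap}
(\A x^2)_i=\sum_{\{i,j,k\}\in H}(x_i^2-x_jx_k).
\end{equation}
The reduction below uses the idea of paths with forbidden pairs \cite{GMO76}.

\begin{thm}\label{thmconp}
Fix $m\ge3$. Given a rational diagonally dominant $Z$-tensor $\A$ of order $m$ and a rational $b\ge0$, it is coNP-complete to decide whether \eqref{Teq} has a maximal solution. For $m=3$ this remains true when $\A$ is the Laplacian of a connected hypergraph and $b$ is a unit vector.
\end{thm}

\begin{proof}
By the criterion just quoted, admissibility of a given set can be tested in polynomial time. By Corollary \ref{corsolv}, so can solvability. Suppose that the equation is solvable. The set $U$ is a union of at most $n$ admissible sets. By Theorem \ref{thmmax} and (P1), there is no maximal solution exactly when some union $U'$ of at most $n$ admissible sets makes $\A_{\cl(U')}$ singular. Thus the problem is in coNP.

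Let $\A$ be the Laplacian of a connected hypergraph $H$, and let $u_0$ be the only source. By the same criterion, $\A$ is singular and all its proper principal subtensors are nonsingular. Hence $S$ is admissible if and only if it has the following three properties:
\begin{itemize}
\item $S$ is a proper subset of the vertex set and contains $u_0$;
\item no hyperedge has exactly two vertices in $S$;
\item the hyperedges contained in $S$ connect $S$.
\end{itemize}
No admissible set has a free class. By Theorem \ref{thmstruct}(d), a maximal solution exists if and only if there is a greatest admissible set.

Take a Boolean formula in conjunctive normal form with $r$ nonempty clauses. We may assume that some variable occurs with both signs. Form a graph $\Gamma$ with vertices $u_0,\ldots,u_r$ and one more vertex for each occurrence of a literal. Join each occurrence in clause $j$ to $u_{j-1}$ and to $u_j$. Also join any two occurrences of complementary literals, and call these edges \emph{bad}.

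We build $H$ from the vertex set of $\Gamma$ in four steps.
\begin{enumerate}
\item For each edge $\gamma$ of $\Gamma$, add a vertex $c_\gamma$ and the hyperedge $\gamma\cup\{c_\gamma\}$. Let $V$ be the vertex set at this point.
\item For each bad edge $\gamma$, add a vertex $a_\gamma$ and the hyperedge $\{c_\gamma,u_r,a_\gamma\}$.
\item For each $v\in V\setminus\{u_0\}$, add vertices $a_v,a_v'$ and the hyperedge $\{v,a_v,a_v'\}$.
\item For any two distinct vertices $a,a'$ outside $V$, add the hyperedge $\{u_0,a,a'\}$.
\end{enumerate}
The hypergraph $H$ is connected and has polynomial size.

If a closed set contains one vertex outside $V$, it contains all of them by step 4, and then all of $V$ by step 3. So an admissible set lies in $V$. It contains $c_\gamma$ if and only if it contains both ends of $\gamma$: one implication follows from closedness and the other from connectedness. Among the remaining hyperedges, only those of step 2 have two vertices in $V$. The admissible sets are therefore exactly the sets
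$$
Y\cup\{c_\gamma\ |\ \gamma\subseteq Y\},
$$
where $Y$ induces a connected subgraph of $\Gamma$ containing $u_0$, and either $u_r\notin Y$ or $Y$ contains no bad edge.

Among the sets $Y$ with $u_r\notin Y$ there is a greatest one, consisting of all other vertices of $\Gamma$. A set $Y$ with $u_r\in Y$ must contain an occurrence from each clause, and no two complementary occurrences. Such a set exists if and only if the formula is satisfiable. If the formula is unsatisfiable, there is thus a greatest admissible set. If it is satisfiable, a greatest admissible set would contain all vertices of $\Gamma$, which is impossible because $\Gamma$ has a bad edge.

For $m>3$, replace $x_i^2-x_jx_k$ in \eqref{eqlap} by $x_i^d-x_j^{d-1}x_k$, where $j<k$. This changes neither the terms nor the row sums of the principal subtensors. So the admissible sets are the same.
\end{proof}

One might still hope to compute the maximal solution whenever it exists. Without symmetry this is also hard, even when every solution consists of zeros and ones.

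\begin{thm}\label{thmprom}
Fix $m\ge3$. Consider the equations \eqref{Teq} in which $\A$ is a singular $M$-tensor with elements in $\{0,1,-1\}$, $b=e_1$, and $\X$ is a subset of $\{0,1\}^n$ that has at most two elements and has a greatest element. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm approximates the maximal solution of all these equations with elementwise error less than $1/2$.
\end{thm}

\begin{proof}
Take a formula with $r$ clauses, each having between one and three literals, in which every variable occurs. For each clause $j$, and each assignment $\sigma$ to its variables that satisfies it, introduce an unknown $y_{j\sigma}$. Two of these unknowns conflict if they give different values to some variable. In particular, two unknowns of the same clause conflict. With further unknowns $g_0,\ldots,g_r,z$, consider the rows
\begin{gather*}
g_0^d=1,\qquad g_j^d-g_{j-1}^{d-1}\sum_\sigma y_{j\sigma}=0\quad(1\le j\le r),\\
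y_{j\sigma}^d-y_{j\sigma}^{d-1}g_r=0,\qquad -zg_0^{d-1}-\sum y^{d-1}y'=0,
\end{gather*}
where the last sum has one monomial for each conflicting pair. For every $\epsilon>0$, $\A+\epsilon\I$ passes the test (P2). Indeed, take $g_r=1$ and $y_{j\sigma}=2$, choose $g_{r-1},\ldots,g_0$ successively small, and take $z$ large. The row of $z$ has a zero diagonal element, so $\A$ is a singular $M$-tensor.

In a solution, $z=0$, each $y_{j\sigma}$ is $0$ or $g_r$, and no two conflicting unknowns are both positive. If $g_r=0$, then $g_0$ is the only nonzero unknown, and this vector is a solution. If $g_r>0$, we read the rows of $g_r,\ldots,g_1$ in turn. We find that each clause has exactly one positive unknown $y_{j\sigma}$, and that $g_r=g_{r-1}=\cdots=g_0=1$. Thus the solutions with $g_r>0$ correspond bijectively to the satisfying assignments.

If the formula has at most one satisfying assignment, the equation belongs to the stated class. The element $g_r$ of its maximal solution is $1$ if the formula is satisfiable, and $0$ otherwise. By the theorem of Valiant and Vazirani \cite{VV86}, deciding satisfiability in polynomial time under this promise implies $\mathrm{NP}=\mathrm{RP}$. The restriction to three literals per clause is harmless, since the usual encoding of a circuit by such clauses preserves the number of satisfying assignments.
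\end{proof}

For symmetric tensors the support of the maximal solution can be found greedily. Theorem \ref{thmconp} shows that it is nevertheless hard to know whether the solution found is maximal.

\begin{thm}\label{thmsym}
Let $\A$ be a symmetric $Z$-tensor, let $b\ge0$, and suppose that the maximal solution exists. Its support can be found by testing at most $n^{m+1}$ principal subtensors for being nonsingular $M$-tensors. For fixed $m$ and rational diagonally dominant $\A$, this takes polynomial time.
\end{thm}

\begin{proof}
Start with $S=\cl(\emptyset)$. Search for a nonzero element $a_{i_1\ldots i_m}$ whose index set $E=\{i_1,\ldots,i_m\}$ meets both $S$ and its complement, and for which $\A_{\cl(S\cup E)}$ is a nonsingular $M$-tensor. If there is one, replace $S$ by $\cl(S\cup E)$ and repeat. At most $n$ searches are needed.

By symmetry, each index in $E\setminus S$ has an arc into $S$ in $G(S\cup E)$. So, throughout the procedure, each vertex of $G(S)$ has a path to a source. Hence $S$ stays admissible, and $S\subseteq U$.

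Suppose that $S\ne U$. Since $U$ has no free class, some arc of $G(U)$ goes from $U\setminus S$ into $S$. It comes from an element whose index set $E$ lies in $U$. Then $\cl(S\cup E)\subseteq U$, so this element passes the test. The procedure therefore stops only when $S=U$.
\end{proof}

\section{Iterative methods for nonnegative solutions}
\label{sec4}

The splitting iterations studied in \cite{G22} have the form
\begin{equation}\label{eqiter}
P\big(x^{(k+1)}\big)^{[d]}=\LL\big(x^{(k)}\big)^d+b,
\end{equation}
where $\A x^d=Px^{[d]}-\LL x^d$, $P$ is a nonsingular $M$-matrix and $\LL\ge0$. We will assume that the diagonal elements of $\LL$ are positive. This can always be arranged by passing to $P+\epsilon I$ and $\LL+\epsilon\I$ with $\epsilon>0$. Some such assumption is needed for arbitrary initial vectors, since the Jacobi iteration for $x_1^d=x_2^d$, $x_2^d=x_1^d$ just exchanges the two elements.

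Given a closed set $T$, start with $S=T$. As long as $S$ has a free class $C$ for which $\A_C$ is a nonsingular $M$-tensor, delete $C$ from $S$. We call the remaining set $T^*$ the \emph{core} of $T$. The procedure is modelled on the computation of almost-sure reachability in Markov decision processes \cite{dA97}. The next lemma shows that the order of deletion does not matter.

\begin{lem}\label{lemcore}
Let $T$ be closed. Then $T^*$ is the support of a subsolution, and it contains the support of every subsolution supported in $T$. Moreover, $T^*$ is closed.
\end{lem}

\begin{proof}
Let $u$ be a subsolution supported in the current set $S$, and let $C$ be the class to be deleted. By \eqref{eqfree}, $u_C^{[d]}\le\B_Cu_C^d$. Since $\rho(\B_C)<1$, (P1) gives $u_C=0$. By induction, every subsolution supported in $T$ is supported in $T^*$.

Each free class $C$ of $T^*$ has $\rho(\B_C)\ge1$. Lemma \ref{lemsub}, with $K=K(T^*)$ and $\xi_C=v^C$, thus gives a subsolution $u$ with support $T^*$. The vector $f(u)^{[1/d]}$ is again a subsolution supported in $T$. So it is supported in $T^*$, which means that $T^*$ is closed.
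\end{proof}

We call a sequence \emph{geometrically small} if it is $O(q^k)$ for some $q<1$. R-linear convergence means that the errors are geometrically small.

\begin{thm}\label{thmiter}
Let $\A$ be a $Z$-tensor and $b\ge0$, and suppose that $\LL$ in \eqref{eqiter} has a positive diagonal. Let $x^{(0)}\ge0$ be arbitrary, and let $T^*$ be the core of $T=\cl(\supp x^{(0)})$.
\begin{enumerate}
\item[(a)] If $T^*$ is admissible, then $x^{(k)}$ converges R-linearly to a solution with support $T^*$.
\item[(b)] If $T^*$ is not admissible, then there is a $c>0$ such that $\|x^{(k)}\|_\infty^{m-1}\ge ck$ for all large $k$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Reduction to $P=I$.} Multiplying \eqref{Teq} by $P^{-1}\ge0$ gives
$$
x^{[d]}=P^{-1}\LL x^d+P^{-1}b.
$$
This is again a $Z$-tensor equation with a nonnegative right side, and $P^{-1}\LL$ has a positive diagonal. It has the same solutions as \eqref{Teq}, and hence the same admissible sets. We check that it also has the same closed sets and cores. Let $\R^S$ denote the space of vectors supported in $S$.

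Suppose that $S$ is closed for \eqref{Teq}. For $i\notin S$ and $0\le x\in\R^S$, all summands of $(Px^{[d]}-\LL x^d)_i$ are nonpositive, so they all vanish. Thus $P\R^S=\R^S$ and $\LL x^d\in\R^S$, and $S$ is closed for the new equation. Conversely, let $S$ be closed for the new equation. For $j\in S$, the inequality $P^{-1}\LL e_j^d\ge\LL_{j\ldots j}P^{-1}e_j$ shows that $P^{-1}e_j\in\R^S$. So again $P\R^S=\R^S$, and $S$ is closed for \eqref{Teq}.

A subsolution of \eqref{Teq} is a subsolution of the new equation. If $u\in\R^T$ is a subsolution of the new equation, one step of \eqref{eqiter} gives $u'\in\R^T$ with $u'\ge u$ and $P(u')^{[d]}\le\LL(u')^d+b$. So $u'$ is a subsolution of \eqref{Teq}. By Lemma \ref{lemcore} the two cores coincide.

We may therefore assume that $(x^{(k+1)})^{[d]}=f(x^{(k)})$ and that $\B$ has a positive diagonal. The supports of the iterates increase until they equal $T$. After discarding finitely many iterates and the indices outside $T$, we may assume that $T=[n]$ and $x^{(0)}>0$. (The case $T=\emptyset$ is trivial.) Choose a subsolution $u\le x^{(0)}$ with support $T^*$. Then
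\begin{equation}\label{eqlow}
x^{(k)}\ge u\qquad(k\ge0).
\end{equation}

\emph{The case $\rho(\B)>1$.} Let $z\le x^{(0)}$ be a nonnegative eigenvector for $\rho(\B)$. Then $(x^{(k)})^{[d]}\ge\rho(\B)^kz^{[d]}$. Since $z$ is a subsolution, it is supported in $T^*$, and so $\rho(\B_{T^*})>1$. By (P1), no solution has support $T^*$. Thus we are in case (b), and its conclusion holds.

From now on $\rho(\B)\le1$. Then $T^*$ satisfies the first two conditions of Definition \ref{defadm}. Put $N=N(T^*)$.

\emph{Proof of (b).} Here $\rho(\B_N)=1$. Take a nonnegative eigenvector $z$ of $\B_N$ for this eigenvalue, and a strongly connected component $D$ of $G(\supp z)$ that no arc leaves. The map $F(y)=\B_D(y^{[1/d]})^d$ on $\R_+^D$ is order preserving and homogeneous of degree one. It is superadditive by H\"older's inequality. It fixes the positive vector $\zeta=z_D^{[d]}$, which we scale so that $\zeta\le(x_D^{(0)})^{[d]}$.

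The graph $G(D)$ is strongly connected, but $D$ is not a free class of $T^*$. So some $i\in D$ is a source, or has a term that lies in $T^*$ but not in $D$. By \eqref{eqlow} there is a $\delta>0$ such that $y^{(k)}=(x_D^{(k)})^{[d]}$ satisfies
$$
y^{(k+1)}\ge g(y^{(k)}),\qquad g(y)=F(y)+\delta e_i.
$$
The iterates $g^k(\zeta)$ increase with $k$. A strict increase at one index produces, one step later, a strict increase at its predecessors in $G(D)$. Hence $g^n(\zeta)\ge(1+c')\zeta$ for some $c'>0$. Superadditivity gives $g(y+\lambda\zeta)\ge g(y)+\lambda\zeta$ for $\lambda\ge0$. By induction,
$$
y^{(k)}\ge g^k(\zeta)\ge(1+c'\lfloor k/n\rfloor)\zeta,
$$
which proves (b).

\emph{Proof of (a): indices outside $T^*$.} Let $\eta>1$. By (P2) there is a $w>0$ with $\B w^d<\eta w^{[d]}$. After scaling, $w\ge x^{(0)}$ and $f(w)\le\eta w^{[d]}$. Then $(x^{(k)})^{[d]}\le\eta^kw^{[d]}$ for all $k$. Since $\eta>1$ is arbitrary, a monomial in the elements of $x^{(k)}$ is geometrically small as soon as one of its factors is.

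Consider the deleted classes in their order of deletion. Let $W$ be one of them, and suppose that $x^{(k)}$ is geometrically small on the earlier ones. We have $b_W=0$, and each term of a row in $W$ either lies in $W$ or meets an earlier class. Choose $\hat w>0$ and $\theta<1$ with $\B_W\hat w^d\le\theta\hat w^{[d]}$. Then $\mu_k=\max_{i\in W}(x_i^{(k)}/\hat w_i)^d$ satisfies $\mu_{k+1}\le\theta\mu_k+O(q^k)$ for some $q<1$. So $\mu_k$ is geometrically small. By induction, $x^{(k)}$ is geometrically small outside $T^*$.

\emph{Proof of (a): indices in $T^*$.} Fix a solution $v$ with support $T^*$. For $h\in\R^{T^*}$, let $x(h)$ have elements $v_i\exp(h_i)$ on $T^*$ and zeros elsewhere. For $i\in T^*$ put
$$
\Psi_i(h)=\frac1d\log\frac{f_i(x(h))}{v_i^d},\qquad h_i^{(k)}=\log\frac{x_i^{(k)}}{v_i}.
$$
The monomials that involve an index outside $T^*$ are geometrically small, while $f_i(x(h^{(k)}))\ge u_i^d>0$ by \eqref{eqlow}. Since $\Psi(0)=0$, we obtain
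\begin{equation}\label{eqlin}
h^{(k+1)}=M_kh^{(k)}+\epsilon^{(k)},\qquad M_k=\int_0^1\Psi'(\tau h^{(k)})\,\mathrm d\tau,
\end{equation}
where $\epsilon^{(k)}$ is geometrically small.

The matrix $\Psi'(h)$ is nonnegative. Its $(i,j)$ element is positive exactly when $i=j$ or $i\to j$ in $G(T^*)$, and its $i$th row sum is $1-b_i/f_i(x(h))$. So $\|M_k\|_\infty\le1$, and $h^{(k)}$ is bounded by \eqref{eqlin}. By compactness there is a $\gamma\in(0,1)$ such that, for every $k$, all positive elements of $M_k$ are at least $\gamma$ and the row sums at sources are at most $1-\gamma$.

Let $C\in\C(T^*)$. The rows of $M_k$ indexed by $C$ vanish outside $C$, and they form an irreducible stochastic matrix with a positive diagonal. A product of $n$ such matrices has all its elements at least $\gamma^n$. Hence $\omega_k=\max_{i\in C}h_i^{(k)}-\min_{i\in C}h_i^{(k)}$ satisfies
$$
\omega_{k+n}\le(1-\gamma^n)\omega_k+O(q^k)
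$$
for some $q<1$, and is geometrically small. For $i\in C$ we also have
$$
|h_i^{(k+1)}-h_i^{(k)}|\le\omega_k+|\epsilon_i^{(k)}|.
$$
So $h_C^{(k)}$ converges R-linearly to a constant vector. In other words, $x_C^{(k)}$ converges R-linearly to $t_Cv^C$ for some $t_C>0$.

Now repeat the construction of \eqref{eqlin} with $v=\phi_{T^*}(t)$. Then $h^{(k)}$ is geometrically small on all free classes, so
$$
h_N^{(k+1)}=(M_k)_{NN}h_N^{(k)}+O(q^k)
$$
for some $q<1$. From each index in $N$, a path in $N$ of length less than $n$ leads to a source or to an index with an arc into a free class. At that index the row sum of $(M_k)_{NN}$ is at most $1-\gamma$. A product of $n$ consecutive matrices $(M_k)_{NN}$ therefore has $\infty$-norm at most $1-\gamma^n$. So $h_N^{(k)}$ is geometrically small, and $x^{(k)}\to v$ R-linearly.
\end{proof}

\begin{cor}\label{coriter}
Let $\A$ be a $Z$-tensor, let $b\ge0$, and let $\LL$ have a positive diagonal. If $\X\ne\emptyset$, then \eqref{eqiter} converges R-linearly to the minimal solution from $x^{(0)}=0$. If the maximal solution exists, then \eqref{eqiter} converges R-linearly to it from every $x^{(0)}\ge0$ with the same support. If $\A$ is a nonsingular $M$-tensor, it also does so from every $x^{(0)}>0$.
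\end{cor}

\begin{proof}
In the first two cases $T$ is admissible and has no free class. So $T^*=T$, and this set carries only one solution. In the third case the core of $[n]$ is closed and has no free class, so it is admissible. By Lemma \ref{lemcore} it contains the support of every solution.
\end{proof}

\begin{example}
The equation in \cite[Remark 2]{G22} has the rows
$$
-x_1^2x_2=0,\qquad x_2^3=0,\qquad x_3^3-x_1^3=1.
$$
For $x^{(0)}>0$ we have $T=\{1,2,3\}$. Its free class $\{2\}$ is deleted, and the core $\{1,3\}$ is admissible, with free class $\{1\}$. So the iteration converges R-linearly to $[t,0,(1+t^3)^{1/3}]^T$ for some $t>0$, although no positive vector satisfies $\A x^3\ge b$.

In Example \ref{ex1}, the set $\{1,2,3,4\}$ is its own core and is not admissible. So the iteration diverges from every positive vector. From any nonnegative vector with support $\{2\}$, it converges to $e_1+e_2$.
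\end{example}

\section{Conclusion}
\label{sec5}

For an arbitrary $Z$-tensor and a nonnegative right side, we have described all nonnegative solutions, characterized the existence of a maximal one, and determined the behavior of the splitting iterations \eqref{eqiter} when $\LL$ has a positive diagonal. The two extremal solutions behave very differently outside the class of nonsingular $M$-tensors. The minimal solution is governed by one principal subtensor, which can be read off from the zero pattern. The existence of the maximal solution is coNP-hard to decide already for singular $M$-tensors of order three.

We have proved membership in coNP only under diagonal dominance. For general rational $Z$-tensors, the same argument gives membership relative to an oracle that compares the spectral radius of a nonnegative tensor with $1$. Our convergence theorem gives no uniform bound on the linear rate.

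\end{document}
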